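# *pMSE* Sensitivity: A Short Least Squares Proof with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sensitivity bound behind the *pMSE* mechanism of Snoke and Slavković. The mechanism releases differentially private synthetic data, scoring a synthesis model by how well a classification tree separates its output from the $n$ confidential records. Its privacy rests on the theorem that, for trees minimizing the Gini Index, the score has sensitivity at most $1/n$. We derive this from one sum of squares identity and one line of inequalities, with no tracking of node counts and no case analysis. The argument gives the stronger bound $1/(2n)$. A small variation gives $1/(2(n+1))$, which is optimal.

**Keywords:** differential privacy, synthetic data, Gini Index, least squares

## 1 Introduction

An agency that cannot publish its records may publish synthetic ones instead. Differential privacy (DP), introduced by Dwork et al. (2006), limits what such a release reveals about any individual. The propensity score mean-squared error, or *pMSE* (Woo et al., 2009; Snoke et al., 2018), measures how closely the release resembles the original.

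Snoke and Slavković (2018) combined the two by using the expected *pMSE* as the quality function in the exponential mechanism. Their main result (their Theorem 2) bounds its sensitivity by $1/n$ when the propensity scores come from a tree with globally optimal Gini splits. Their proof follows the changed record from one leaf to another and calculates the effect of refitting both leaves.

That calculation can be avoided. A Gini-optimal tree is a least squares fit to the labels. If we keep its *predictions* as well as its splits when a record changes, then only one squared error changes, and that error lies in $[0,1]$. Refitting can only lower the total.

This paper contributes (1) a self-contained proof of the full theorem along these lines, which also halves the bound, and (2) the optimal constant, obtained from the same inequalities.

Section 2 recalls the privacy definitions and discusses earlier work. Section 3 defines the quality function, Section 4 states the results, and Section 5 concludes. The proofs are in the two appendices.

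## 2 Differential Privacy Preliminaries

For data matrices $X,X'\in\mathbb R^{n\times q}$, write $\delta(X,X')=1$ when $X'$ results from replacing one row of $X$. The entries are not assumed to be bounded or discrete.

**Definition 1 (Dwork et al., 2006).** A randomized algorithm $\mathcal M$ satisfies $\epsilon$-DP if $P(\mathcal M(X')\in\mathcal S)\le e^{\epsilon}P(\mathcal M(X)\in\mathcal S)$ for every measurable set $\mathcal S$ whenever $\delta(X,X')=1$.

**Definition 2 (Dwork et al., 2006; McSherry and Talwar, 2007).** The global sensitivity of a quality function $u(X,\theta)$ is
$$\Delta u=\sup_\theta\ \sup_{\delta(X,X')=1}|u(X,\theta)-u(X',\theta)|.$$

The next result turns a sensitivity bound into a privacy guarantee. Our proofs do not use it.

**Proposition 1 (McSherry and Talwar, 2007).** *Let $u$ be bounded and measurable in $\theta$, let $\Delta>0$ satisfy $\Delta u\le\Delta$, and let $\pi$ be a prior that does not depend on $X$. A draw of $\theta$ with density proportional to $\exp(-\epsilon\,u(X,\theta)/(2\Delta))$ with respect to $\pi$ satisfies $\epsilon$-DP.*

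### 2.1 Review of Related Results

The only earlier proof of the *pMSE* bound that we know is that of Snoke and Slavković (2018). We retain three of their ideas: fixing the synthetic data, relating the *pMSE* to the Gini Index, and trying the optimal splits for one dataset on its neighbor. They go on to introduce leaf counts for each of the four pairings of a dataset with an optimal tree, identify the leaves whose counts change, and bound a difference of ratios of counts in each of two cases. We replace all of this by the fact that a single squared error is at most 1.

The sensitivity of the Gini Index for a fixed split or leaf has been studied several times. Friedman and Schuster (2010) obtain the bound 2 for a split on a discrete predictor. Their index is twice the one used here, so their constant corresponds to the 1 in our proof. Nock and Henecka (2020) treat a single leaf under general proper losses using perspective functions. Their Gini bound for $m$ records involves $m/(m+1)$, a ratio that also appears in our optimal constant. Pham et al. (2026) give an asymptotically tight bound for the Gini gain of one split, by cases on where the changed record is routed.

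Our two tools are standard. The squared error interpretation of the Gini Index goes back at least to Breiman et al. (1984), and Ta and Vu (2026, Lemma 8) use it to bound the effect of moving a split point. That a minimized sum of bounded losses has small sensitivity is familiar in DP; see Lei et al. (2018, Lemma 3.1 of the arXiv version) for constrained linear regression. What we add is their application to the whole optimal tree in the *pMSE*, and a shrinkage step that gives the optimal constant. Everything needed is proved below.

## 3 Defining the Quality Function with Optimal Trees

Let $X^s\in\mathbb R^{n\times q}$ be a synthetic dataset. List the rows of $X$ and then those of $X^s$ as $z_1,\dots,z_{2n}$. Give original rows the label $I_i=0$ and synthetic rows the label $I_i=1$.

A tree $T$ partitions $\mathbb R^q$ into finitely many leaves. If a leaf contains $m\ge1$ rows, of which $a$ are synthetic, its fitted value is $p=a/m$. We give empty leaves the value 0. This defines the fitted function $\hat p:\mathbb R^q\to[0,1]$. Suppressing $X^s$ in the notation, the Gini Index is
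$$GI(X,T)=\sum_{\text{nonempty leaves}}a\Big(1-\frac am\Big)=\sum_{\text{nonempty leaves}}mp(1-p).$$

Let $\mathcal T$ be any nonempty family of trees chosen independently of $X$. The setting of Snoke and Slavković is the family of all trees with a given number $D$ of splits, at arbitrary real split points. Trees of a given maximum depth are another example. A tree in $\mathcal T$ is *optimal* if it attains
$$G(X)=\min_{T\in\mathcal T}GI(X,T).$$
The minimum exists because the $2n$ rows can be grouped in only finitely many ways.

With $\hat p$ the fitted function of any optimal tree, define
$$pMSE(X,X^s)=\frac1{2n}\sum_{i=1}^{2n}\Big(\hat p(z_i)-\frac12\Big)^2,\qquad u(X,\theta)=E\big[pMSE(X,X^s_\theta)\big].$$
The expectation is over $X^s_\theta\sim g(\theta)$, where $g$ is any synthesis model for which it is defined.

## 4 Theoretical Results for the Sensitivity

Our first theorem contains the bound of Snoke and Slavković.

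**Theorem 1.** *For every $X^s$ and all $X,X'$ with $\delta(X,X')=1$,*
$$|pMSE(X,X^s)-pMSE(X',X^s)|\le\frac1{2n}.$$
*Consequently $\Delta u\le \dfrac1{2n}\le\dfrac1n$.*

The proof is in Appendix A. The idea is that the *pMSE* equals $1/4$ minus the smallest mean squared error a tree can achieve, and one record contributes between $0$ and $1/(2n)$ to that error. Since the bound holds for each $X^s$, it also holds when the expectation is replaced by an average over given synthetic datasets.

Shrinking the predictions slightly toward zero before reusing them gives the optimal constant.

**Theorem 2.** *Theorem 1 holds with $\frac1{2(n+1)}$ in place of $\frac1{2n}$. If some tree in $\mathcal T$ separates two points of $\mathbb R^q$, there is a synthesis model for which $\Delta u=\frac1{2(n+1)}$.*

The proof is in Appendix B. By Proposition 1, exact sampling with weight $\exp(-\epsilon(n+1)u)$ therefore satisfies $\epsilon$-DP. The original weight $\exp(-\epsilon nu/2)$ spends less than half of its nominal privacy budget.

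Like the original theorem, these results concern globally optimal trees. They make no claim about greedy fitting or data-dependent pruning.

## 5 Conclusions and Future Work

The sensitivity bound for the *pMSE* mechanism follows from viewing an optimal tree as a least squares fit with predictions in $[0,1]$. This view removes the calculations with node counts and improves the bound by slightly more than a factor of two. No further improvement is possible without restricting the synthesis model.

The argument also suggests a quality function for other classifiers: $1/4$ minus the infimum of the mean squared error over a fixed class of $[0,1]$-valued functions. One record changes each such error by at most $1/(2n)$, so the same is true of the infimum. For trees this score is the *pMSE*. For other classes it need not be, and its statistical utility remains to be studied.

## Appendix A: Proof of Theorem 1

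*Proof.* Fix $X^s$ and write $L(X,f)=\sum_{i=1}^{2n}(I_i-f(z_i))^2$. For any tree $T$ with fitted function $\hat p$, and any $f$ that is constant on each leaf of $T$,
$$L(X,f)=GI(X,T)+\sum_{i=1}^{2n}\big(\hat p(z_i)-f(z_i)\big)^2.\tag{1}$$
Indeed, a leaf with $m$ rows and fitted value $p$, on which $f=c$, contributes $m(p-2pc+c^2)$ to each side.

Now let $T$ be optimal for $X$, and let $\hat p$ be its fit on $X$. Taking $f\equiv\frac12$ in (1) gives
$$\frac n2=G(X)+2n\cdot pMSE(X,X^s).\tag{2}$$
If $\delta(X,X')=1$, then
$$G(X')\ \le\ GI(X',T)\ \le\ L(X',\hat p)\ \le\ L(X,\hat p)+1\ =\ G(X)+1.\tag{3}$$
The first step holds because $T\in\mathcal T$. The second is (1) for $X'$, with the nonnegative sum dropped. The third holds because the two losses differ in at most one term, and every term lies in $[0,1]$. The last is (1) for $X$ with $f=\hat p$.

By symmetry $|G(X)-G(X')|\le1$, so by (2) the two values of the *pMSE* differ by at most $1/(2n)$. Averaging over $X^s\sim g(\theta)$ gives $\Delta u\le1/(2n)$. ∎

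*Remark (conventions).* By (2), the choice among optimal trees does not affect the *pMSE*. Nor does it matter whether trees with $D$ splits are required to have all leaves occupied, provided there are at least $D+1$ distinct rows. Splits with an empty side can be deleted and replaced by splits that divide the rows of a leaf. By (1), with $f$ the coarser fit, splitting a leaf never increases the Gini Index, so the minimum is the same.

## Appendix B: Proof of Theorem 2

*Proof.* Keep the notation of Appendix A, and repeat (3) with $t\hat p$ in place of $\hat p$, where $t=n/(n+1)$. The new row has label 0, so its squared error is at most $t^2$. Also $\sum_i\hat p(z_i)^2\le\sum_i\hat p(z_i)=n$, because each leaf contributes its number of synthetic rows to the latter sum. Hence, by (1),
$$
\begin{aligned}
G(X')\le L(X',t\hat p)&\le L(X,t\hat p)+t^2\\
&=G(X)+(1-t)^2\sum_{i=1}^{2n}\hat p(z_i)^2+t^2\\
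&\le G(X)+n(1-t)^2+t^2=G(X)+\frac n{n+1}.
\end{aligned}
$$
Symmetry, (2), and averaging give the bound $1/(2(n+1))$.

For equality, suppose a tree in $\mathcal T$ separates the points $v$ and $w$. Let the synthesis model place every row at $v$. Let every row of $X$ equal $w$, and form $X'$ by replacing one row with $v$. Then $G(X)=0$. For $X'$, the leaf containing $v$ in any tree holds all $n$ synthetic rows and some number $b\ge1$ of original rows. It contributes $nb/(n+b)\ge n/(n+1)$ to the Gini Index, so $G(X')\ge n/(n+1)$. By (2),
$$u(X,\theta)-u(X',\theta)\ge\frac1{2(n+1)},$$
which matches the upper bound. ∎
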